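# Superlinear Convergence without Regularity Conditions for Generalized Nash Equilibrium Problems with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superlinear convergence results for generalized Nash equilibrium problems rest on nonsingularity conditions or error bounds, often combined with a constraint qualification. We show that none of these is needed if the data are subanalytic, for example analytic or semialgebraic. For jointly convex games with subanalytic data and continuously differentiable utility functions, we give a method that converges with a Q-order greater than one to a normalized Nash equilibrium whenever it is started sufficiently close to one. After a finite initial phase, whose length we do not bound, each iteration consists of an extrapolation and a single Newton step. If the strategy set is compact, a variant with an exhaustive initial search converges globally at such a rate, even for merely continuous subanalytic utility functions. We also prove two lower bounds for deterministic methods that evaluate derivatives up to a fixed order. The order of convergence cannot be bounded away from one on the class of subanalytic games, and for $C^\infty$ games no global method can guarantee any rate.

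**Key Words:** Generalized Nash equilibrium, regularized Nikaido-Isoda function, subanalytic function, singular solution, Puiseux expansion, superlinear convergence, lower bound.

## 1 Introduction

Von Heusinger and Kanzow [16] proved that a nonsmooth Newton method, applied to an optimization reformulation of the generalized Nash equilibrium problem (GNEP), is locally superlinearly convergent. They need two hypotheses: the linear independence constraint qualification (LICQ), and the nonsingularity of all generalized Hessians at the solution. This paper asks whether superlinear convergence requires any hypothesis on the solution at all.

We first fix the setting. Player $\nu\in\{1,\dots,N\}$ chooses the block $x^\nu\in\mathbb R^{n_\nu}$ of a vector $x=(x^\nu,x^{-\nu})\in\mathbb R^n$ and solves
$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad (x^\nu,x^{-\nu})\in X:=\{x\mid g(x)\le 0\}.$$
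The Nikaido-Isoda function of this game is
$$\Psi(x,y):=\sum_{\nu=1}^N\big[\theta_\nu(x^\nu,x^{-\nu})-\theta_\nu(y^\nu,x^{-\nu})\big].$$
A point $x^*\in X$ with $\sup_{y\in X}\Psi(x^*,y)=0$ is a *normalized Nash equilibrium*. Such a point solves the problems of all players simultaneously. We work under the following assumption.

**Assumption 1.1** *(a) Each $\theta_\nu:\mathbb R^n\to\mathbb R$ is continuous, subanalytic, and convex in $x^\nu$.*

*(b) The components of $g:\mathbb R^n\to\mathbb R^m$ are convex and subanalytic, and $X\ne\emptyset$.*

Subanalytic functions are reviewed in Section 2. They include all compositions of real analytic and continuous semialgebraic functions.

Our main results for games are the following.

- If the $\theta_\nu$ are continuously differentiable, our method converges with a Q-order greater than one from every starting point close to *any* normalized Nash equilibrium (Theorem 5.2). After a finite initial phase, an iteration needs the value, gradient and Hessian of the merit function of [16] at one point, and one linear system.
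- If the $\theta_\nu$ are only continuous and $X$ is compact, a derivative-free variant converges globally with a Q-order greater than one (Theorem 5.3). Its initial phase uses an exhaustive search.
- For deterministic methods, the order has to depend on the game (Theorem 6.1). In the global results, subanalytic cannot be replaced by $C^\infty$ (Theorem 6.2).

In the first two results the game need not be monotone, the equilibria need not be isolated, multipliers need not exist, and no Lipschitzian error bound has to hold. Both results follow from Theorem 4.4 on continuous subanalytic equations. That theorem also covers KKT systems of general GNEPs and nonconvex minimization.

The hypotheses of [16] have been weakened before. In [18], LICQ is replaced by a constant rank condition, while a nonsingularity condition remains. Locally Lipschitz subanalytic mappings are semismooth [3], but this does not help when the Newton matrices are singular. Nonisolated solutions are treated in [10, 9, 13, 5] under Lipschitzian error bounds and further conditions. Suitable Hölderian error bounds are used for monotone problems in [20].

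For smooth equations without an error bound, there are methods for special singularities [14], and there is deflation for isolated zeros of polynomial systems [21]. We know of no published superlinear convergence theorem for nonmonotone games, or for general nonsmooth equations, that makes no regularity assumption on the solution.

Our method follows a regularization path, and it borrows three ideas.

- A generic anchor point makes a homotopy regular. This is due to Chow, Mallet-Paret and Yorke [6].
- Extrapolation along a trajectory goes back at least to Fiacco and McCormick [12].
- Near a singular end point, one should extrapolate in a fractional power of the parameter. This is the power series endgame of Morgan, Sommese and Wampler [22] for analytic systems, which is the closest earlier work. See also [15] for real algebraic sets and [23, 2] for central paths.

The paths in these papers are defined by smooth equations. Here the equation is only continuous and is known only through evaluations. We show that a generic path is nevertheless surrounded by a tube of polynomial width in which the equation is smooth and regular. We then show that one Newton step per iteration keeps the iterates in this tube while the parameter decreases superlinearly.

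Section 2 collects background material. Section 3 constructs the tube, and Section 4 presents and analyzes the method. Section 5 applies it to games, Section 6 proves the lower bounds, and Section 7 discusses the limitations.

*Notation:* Norms are Euclidean norms and the induced operator norms. Balls have finite positive radius. The Jacobian of $G$ is $G'$, and $\log$ is the logarithm to base 2. A sequence $x^k\to x^*$ converges with *Q-order* $\sigma$ if $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^\sigma$ for some $C$ and all large $k$. A method that stops at a solution is regarded as convergent with every order.

## 2 Preliminaries

A set or mapping is called *definable* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. Semialgebraic sets are definable, and so are restrictions of analytic functions to compact boxes. A continuous mapping on $\mathbb R^n$ is *subanalytic* if and only if its restriction to every closed ball is definable, and the reader may take this as the definition.

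We use the following standard facts; see [7, 8] for (a)–(d) and [19] for (e).

**Proposition 2.1**

*(a) Every set described by a first-order formula in finitely many definable sets and mappings is definable.*

*(b) For a definable mapping on an open subset of $\mathbb R^n$, the points near which it is not $C^2$ form a definable set of dimension less than $n$. If $Z\subseteq(0,\tau)\times\mathbb R^n$ is definable and has finite sections $Z_t$, then, after decreasing $\tau$, it is the union of the graphs of finitely many continuous definable curves.*

*(c) A definable subset of $\mathbb R^n$ has dimension less than $n$ if and only if it has measure zero. Closures and definable images do not increase the dimension. If $D\subseteq\mathbb R^n\times\mathbb R$ is definable and $\dim D\le n$, then the points $a$ for which $\{t\mid(a,t)\in D\}$ is infinite form a definable set of dimension less than $n$.*

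*(d) If $x:(0,\tau)\to\mathbb R^n$ is bounded and definable, there is an integer $q\ge1$ such that $x(u^q)$ agrees for small $u>0$ with a function that is analytic at $u=0$.*

*(e) If $f\ge0$ is $C^1$ and subanalytic and $f(\bar x)=0$, there are $c>0$ and $\eta\in(0,1)$ such that $\|\nabla f\|\ge cf^\eta$ near $\bar x$.*

Statement (d) has two consequences. First, a positive definable function $\psi$ on $(0,\tau)$ satisfies $\psi(t)>t^M$ for some $M$ and all small $t$. Second, a continuous subanalytic function is Hölder continuous on each ball, since its modulus of continuity is definable.

Next we recall the reformulations of the GNEP. For $\gamma>0$ and $0<\alpha<\beta$, let
$$V_\gamma(x):=\max_{y\in X}\Big[\Psi(x,y)-\frac\gamma2\|x-y\|^2\Big],\qquad V_{\alpha\beta}:=V_\alpha-V_\beta ,$$
and let $y_\gamma(x)$ be the unique maximizer. By [17], we have $V_{\alpha\beta}\ge0$ and
$$x\text{ is a normalized Nash equilibrium}\iff y_\gamma(x)=x\iff V_{\alpha\beta}(x)=0. \tag{1}$$
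Moreover, $V_{\alpha\beta}$ is $C^1$ if all $\theta_\nu$ are $C^1$. These statements need no constraint qualification.

**Lemma 2.2** *Under Assumption 1.1, the mappings $y_\gamma$ and $V_{\alpha\beta}$ are continuous and subanalytic.*

**Proof.** Let $x$ range over a closed ball $B$ and fix $\bar y\in X$. The function $h(x,y):=\sum_\nu\theta_\nu(y^\nu,x^{-\nu})$ is continuous, and it is convex in $y$. Hence its subgradients with respect to $y$ at $\bar y$ are bounded by a constant $c$, uniformly in $x\in B$. Comparing $y=y_\gamma(x)$ with $\bar y$ gives
$$\frac\gamma2\|x-y\|^2\le\frac\gamma2\|x-\bar y\|^2+c\|y-\bar y\|.$$
Thus $y_\gamma(B)$ lies in a closed ball $B'$. Since the graph of $y_\gamma$ is closed, $y_\gamma$ is continuous. On $B$, the maximization can be restricted to the definable set $X\cap B'$, and Proposition 2.1 (a) completes the proof. □

## 3 Generic Regularization Paths

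Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and subanalytic. For an *anchor* $a\in\mathbb R^n$ and $t>0$, we consider
$$H_a(x,t):=G(x)+t(x-a).$$
At a zero of $G$, this mapping may be singular, nondifferentiable or not Lipschitz. The next result shows that none of this happens at the zeros of $H_a(\cdot,t)$ for a generic anchor and small $t>0$. It also shows that all relevant constants deteriorate only polynomially as $t\downarrow0$.

**Theorem 3.1** *Let $G$ be continuous and subanalytic, and let $B$ be a closed ball. There is a closed set $E\subseteq\mathbb R^n$ of measure zero with the following property. For every $a\notin E$, there are $\tau\in(0,1)$, an integer $M\ge1$, and finitely many (possibly no) continuous definable curves $x_i:(0,\tau)\to B$ such that, for all $t\in(0,\tau)$:*

*(a) The zeros of $H_a(\cdot,t)$ in $B$ are the points $x_i(t)$.*

*(b) On the open ball of radius $t^M$ around $x_i(t)$, the mapping $G$ is $C^2$, the matrix $G'+tI$ is nonsingular, and*
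$$\|G''\|\le t^{-M},\qquad\|(G'+tI)^{-1}\|\le t^{-M}.$$

*(c) If $x\in B$ and $\|H_a(x,t)\|\le t^M$, then $\|x-x_i(t)\|\le t^{-M}\|H_a(x,t)\|$ for some $i$.*

**Proof.** Let $B'\supseteq B$ be an open ball, and let $\Sigma$ be the set of points of $B'$ near which $G$ is not $C^2$. The equation $H_a(x,t)=0$ is equivalent to $a=x+G(x)/t$. Consider the definable set
$$D:=\big\{(x+G(x)/t,\ t)\ \big|\ x\in B',\ t>0,\ \text{and } x\in\Sigma\text{ or }\det(G'(x)+tI)=0\big\}.$$
For fixed $t$, the section of $D$ consists of two parts. The first is a definable image of $\Sigma$, and $\dim\Sigma<n$. The second is the set of critical values of the $C^2$ mapping $x\mapsto x+G(x)/t$ on the open set $B'\setminus\Sigma$, which has measure zero by Sard's theorem.

Hence $D$ has measure zero, so $\dim D\le n$. By Proposition 2.1 (c), the anchors $a$ with $(a,t)\in D$ for infinitely many $t$ form a definable set of dimension less than $n$. Let $E$ be its closure, which has measure zero.

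Fix $a\notin E$. Then $(a,t)\notin D$ for all small $t$. For these $t$, the mapping $H_a(\cdot,t)$ is $C^2$ with nonsingular Jacobian near each of its zeros in $B$. These zeros are therefore isolated, and finite in number. Proposition 2.1 (b) gives (a).

Let $\varrho_i(t)$ be the supremum of all $s\in(0,1)$ such that the open ball of radius $s$ around $x_i(t)$ lies in $B'\setminus\Sigma$ and, on this ball, $G'+tI$ is nonsingular and both $\|G''\|$ and $\|(G'+tI)^{-1}\|$ are at most $1/s$. This function is positive and definable. Hence there is an integer $M_0\ge1$ with $\varrho_i(t)>t^{M_0}$ for all $i$ and all small $t$. This proves (b) for every $M\ge M_0$.

To prove (c), let $\psi(t)$ be the minimum of $\|H_a(\cdot,t)\|$ on the compact set
$$\{x\in B\mid\|x-x_i(t)\|\ge t^{3M_0}\text{ for all }i\},$$
with $\psi(t):=1$ if this set is empty. Again $\psi$ is positive and definable, so $\psi(t)>t^{M_1}$ for some integer $M_1$ and all small $t$. If $x\in B$ and $\|H_a(x,t)\|\le t^{M_1}$, it follows that $e:=\|x-x_i(t)\|<t^{3M_0}$ for some $i$. Taylor's formula at $x_i(t)$ then yields
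$$\|H_a(x,t)\|\ge t^{M_0}e-\tfrac12t^{-M_0}e^2\ge\tfrac12t^{M_0}e.$$
All assertions now hold with $M:=\max\{M_0+1,M_1\}$ and a sufficiently small $\tau\le1/2$. □

## 4 A Newton-type Method

Besides $G$, we use a continuous subanalytic *residual* $\varphi:\mathbb R^n\to[0,\infty)$ whose zeros are the points we want to compute. We also need a way of getting near the path, which may be arbitrarily slow. Section 5 provides such procedures.

**Assumption 4.1** *There are closed balls $U$ and $B$ and a procedure which, given $a\in U$ and $t,\delta\in(0,1)$, returns after finitely many steps a point $w=W(a,t,\delta)\in B$ with $\|H_a(w,t)\|\le\delta$. For each fixed $a$, we have $\varphi(W(a,t,\delta))\to0$ as $(t,\delta)\to0$.*

Given an anchor $a$ and integers $q\ge1$ and $r\ge2$, we write $t=u^q$ and define the Newton step
$$\mathcal N(z,u):=z-(J+u^qI)^{-1}H_a(z,u^q).$$
The matrix $J$ may be chosen by either of two rules.

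- **(J1)** $J=G'(z)$ if $G$ is $C^1$ near $z$, and $J$ is arbitrary otherwise. For locally Lipschitz $G$, any element of Clarke's generalized Jacobian qualifies.
- **(J2)** The $i$th column of $J$ is $u^{-r}\big(G(z+u^re_i)-G(z)\big)$, where $e_i$ is the $i$th unit vector.

Suitable values of $a,q,r$ are not known in advance. The algorithm therefore works in cycles, and it abandons a cycle as soon as the iterates fail to show fast convergence.

**Algorithm 4.2**

**(S.0)** Choose a countable set $A\subseteq U$, and a sequence of triples in $A\times\{1,2,\dots\}\times\{2,3,\dots\}$ in which every triple occurs infinitely often. Set $j:=1$.

**(S.1)** Let $(a,q,r)$ be the $j$th triple. If $\varphi(a)=0$, stop. Otherwise set
$$\rho:=1+\frac1{4r},\qquad\sigma:=1+\frac1{8r},\qquad u_0:=2^{-j},\qquad u_k:=u_{k-1}^{\rho}\quad(k\ge1),$$
and compute $x^0:=W(a,u_0^q,u_0^{2r})$.

**(S.2)** For $k=1,\dots,r-1$, do the following. Start from $(x,u):=(x^{k-1},u_{k-1})$. While $u>u_k$, replace $u$ by $\max\{u_k,u-u^r\}$ and then $x$ by $\mathcal N(x,u)$. Set $x^k:=x$.

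**(S.3)** For $k=r,r+1,\dots$, compute
$$z^k:=\sum_{i=k-r}^{k-1}\Bigg(\prod_{\substack{l=k-r\\ l\ne i}}^{k-1}\frac{u_k-u_l}{u_i-u_l}\Bigg)x^i,\qquad x^k:=\mathcal N(z^k,u_k), \tag{2}$$
and test the inequalities
$$\varphi(z^k)+\|x^k-z^k\|+\|x^k-x^{k-1}\|\le u_k^{1/r}, \tag{3}$$
$$\|x^k-x^{k-1}\|\le\|x^{k-1}-x^{k-2}\|^{\sigma}. \tag{4}$$

**(S.4)** As soon as a test fails or a matrix $J+u^qI$ is singular, end the cycle, increase $j$ by one, and go to (S.1).

Iteration (2) is the actual method, and (S.1) and (S.2) only supply its first $r$ points. The exponent $\rho$ is chosen so that the extrapolation loses at most about a quarter of the guaranteed digits. One Newton step more than recovers this loss.

**Proposition 4.3** *Let $G$ and $\varphi$ be continuous and subanalytic, let Assumption 4.1 hold, and let $E$ be the set from Theorem 3.1. Suppose that $a\in U\setminus E$ and $\varphi(a)>0$. Then there are $q$ and $r_0$ such that, for every $r\ge r_0$, a cycle with parameters $(a,q,r)$ and sufficiently small $u_0$ never ends.*

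**Proof.** Take $M$ and the curves $x_i$ from Theorem 3.1. By Proposition 2.1 (d), there is a common $q$ for which all $\xi_i(u):=x_i(u^q)$ extend analytically to $u=0$. Put $\mu:=qM$.

Call $\xi_i$ *admissible* if $\varphi(\xi_i(0))=0$. An admissible curve is not constant near $0$. Indeed, if $G(\bar x)+t(\bar x-a)=0$ for all small $t$, then $\bar x=a$, whereas $\varphi(a)>0$. Each admissible curve therefore has an expansion
$$\xi(u)=\xi(0)+cu^p+O(u^{p+1}),\qquad c\ne0,\quad p\ge1. \tag{5}$$
Let $\eta\in(0,1]$ be a Hölder exponent of $\varphi$ on a ball containing $B$ in its interior. Choose an integer $r_0$ larger than $6\mu$, $1/\eta$, and all the exponents $p$ in (5).

Fix $r\ge r_0$. Below, $C$ denotes constants that are independent of $k$ and $u_0$. We decrease $u_0$ finitely many times, each time by an amount independent of $k$.

*Step 1: the Newton step.* We claim that, for each curve $\xi=\xi_i$ and all small $u>0$,
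$$\|z-\xi(u)\|\le u^{2r/3}\quad\Longrightarrow\quad\mathcal N(z,u)\text{ is defined and }\|\mathcal N(z,u)-\xi(u)\|\le u^r. \tag{6}$$
Let $e:=\|z-\xi(u)\|$. The points $z$ and $z+u^re_i$ lie in the ball of radius $u^\mu$ from Theorem 3.1 (b). For both (J1) and (J2), this gives $\|J-G'(z)\|\le\sqrt n\,u^{r-\mu}$. Since $r>2\mu$, the matrix $J+u^qI$ is nonsingular for small $u$, and its inverse has norm at most $2u^{-\mu}$.

From $H_a(\xi(u),u^q)=0$, we obtain
$$\mathcal N(z,u)-\xi(u)=(J+u^qI)^{-1}\big[J(z-\xi(u))-G(z)+G(\xi(u))\big].$$
Consequently,
$$\|\mathcal N(z,u)-\xi(u)\|\le2u^{-\mu}\Big(\sqrt n\,u^{r-\mu}e+\tfrac12u^{-\mu}e^2\Big)\le(2\sqrt n+1)\,u^{4r/3-2\mu}.$$
Since $4r/3-2\mu>r$, this proves (6).

*Step 2: the first $r$ points.* We have $\|H_a(x^0,u_0^q)\|\le u_0^{2r}\le u_0^\mu$. By Theorem 3.1 (c), one of the curves, say $\xi$, satisfies
$$\|x^0-\xi(u_0)\|\le u_0^{2r-\mu}\le u_0^r.$$
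There are finitely many curves, and $\varphi(x^0)\to0$ as $u_0\to0$. Hence $\xi$ is admissible if $u_0$ is small.

We will show that
$$\|x^k-\xi(u_k)\|\le u_k^r\qquad\text{for all }k\ge0. \tag{7}$$
Consider a step of (S.2) from $u$ to $u'$, and suppose that $\|x-\xi(u)\|\le u^r$. Since $u-u'\le u^r$ and $u'\ge u/2$, we get
$$\|x-\xi(u')\|\le Cu^r\le(u')^{2r/3}.$$
By (6), the new point is within $(u')^r$ of $\xi(u')$. Thus (7) holds for $k<r$.

*Step 3: the extrapolation.* Let $k\ge r$, and assume (7) for all smaller indices. For small $u_0$, we have $u_{l+1}\le u_l/2$ for all $l$. Each factor in the product in (2) therefore has modulus at most $u_l/|u_i-u_l|\le2$.

The point $z^k$ is the value at $u_k$ of the polynomial interpolating $(u_i,x^i)$ for $k-r\le i<k$. We apply the interpolation error formula to the components of $\xi$, and we use (7) for the errors in the data. This gives
$$\|z^k-\xi(u_k)\|\le C\prod_{i=k-r}^{k-1}(u_i-u_k)+2^{r-1}\sum_{i=k-r}^{k-1}u_i^r\le Cu_{k-r}^r.$$
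Since $\rho^r\le\exp(1/4)<4/3$, we have $u_{k-r}\le u_k^{3/4}$. Hence
$$\|z^k-\xi(u_k)\|\le Cu_k^{3r/4}\le u_k^{2r/3}. \tag{8}$$
Now (6) shows that $x^k$ is defined and satisfies (7).

*Step 4: the tests.* Put $d_k:=\|x^k-x^{k-1}\|$. From (5), (7), $r\ge p+1$ and $u_k\le u_{k-1}/2$, we get
$$\tfrac14\|c\|u_{k-1}^p\le d_k\le2\|c\|u_{k-1}^p\qquad(k\ge1).$$
Since $\sigma<\rho$, it follows for small $u_0$ that
$$d_k\le2\|c\|u_{k-2}^{p\rho}\le\big(\tfrac14\|c\|u_{k-2}^p\big)^\sigma\le d_{k-1}^\sigma .$$
This is (4). Finally, $\varphi(\xi(0))=0$ together with (7) and (8) yields
$$\varphi(z^k)\le Cu_k^\eta,\qquad\|x^k-z^k\|\le2u_k^{2r/3},\qquad d_k\le Cu_k^{3/4}.$$
All three exponents exceed $1/r$, so (3) holds for small $u_0$. □

We can now state the central convergence result.

**Theorem 4.4** *Let $G$ and $\varphi$ be continuous and subanalytic, and let Assumption 4.1 hold. Suppose that $A\not\subseteq E$, where $E$ is the set from Theorem 3.1. This holds whenever $A$ is dense in $U$, and it holds for $A=\{a\}$ with almost every $a\in U$.*

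*Then Algorithm 4.2 either stops at a zero of $\varphi$ or, after finitely many steps, enters a cycle that never ends. The iterates of this cycle converge with Q-order $\sigma>1$ to a point $x^*$ with $\varphi(x^*)=0$.*

**Proof.** A cycle that ends takes finitely many steps. Suppose that the algorithm does not stop and that every cycle ends. Choose $a\in A\setminus E$. This anchor is tried, so $\varphi(a)>0$. A triple $(a,q,r)$ as in Proposition 4.3 is used with arbitrarily small $u_0$, which contradicts that proposition.

Now consider a cycle that never ends. Its parameters need not be those of Proposition 4.3, so we use only the tests. By (3), the numbers $d_k=\|x^k-x^{k-1}\|$ are summable. Hence $x^k$ converges to some $x^*$. Again by (3), we have $z^k\to x^*$ and $\varphi(x^*)=0$.

By (4) and $d_k\to0$, we have $d_{k+1}\le d_k/4$ for all large $k$. For these $k$,
$$\tfrac23d_{k+1}\le\|x^k-x^*\|\le\tfrac43d_{k+1}.$$
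Using (4) once more, we obtain
$$\|x^{k+1}-x^*\|\le\tfrac43d_{k+1}^\sigma\le\tfrac43\big(\tfrac32\big)^\sigma\|x^k-x^*\|^\sigma .\qquad\square$$

**Remark 4.5** (a) An iteration of (S.3) evaluates $G$, $J$ and $\varphi$ at the single point $z^k$ and solves one linear system. With (J2), it needs $n+1$ values of $G$ and no derivatives.

(b) If $\sigma^\ell\ge2$, then the sequence of every $\ell$th iterate converges Q-quadratically. In particular, the algorithm reaches distance $\varepsilon$ from $x^*$ after $O(\log\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. The constant depends on the problem and on the choices made in the algorithm.

## 5 Application to Generalized Nash Equilibrium Problems

It remains to verify Assumption 4.1. For a continuously differentiable merit function, any method that converges to a solution will do, however slowly. Steepest descent always refers to the version with the Armijo rule. We use the standard fact that its cluster points are stationary for every $C^1$ function.

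**Lemma 5.1** *Let $f:\mathbb R^n\to[0,\infty)$ be $C^1$ and subanalytic.*

*(a) Suppose that some method generates a bounded sequence $\{w^i\}$ with $\inf_if(w^i)=0$. Then Assumption 4.1 holds for $G=\nabla f$, $\varphi=f$ and every closed ball $U$.*

*(b) Every zero of $f$ has a neighbourhood from which steepest descent generates such a sequence.*

**Proof.** (a) The gradient $\nabla f$ is continuous, and it is subanalytic by Proposition 2.1 (a). Given $(a,t,\delta)$, take the first $i$ with $f(w^i)\le t$. Starting from $w^i$, apply steepest descent to the coercive function
$$f+\tfrac t2\|\cdot-a\|^2,$$
whose gradient is $H_a(\cdot,t)$. After finitely many steps, this gives a point $w$ with $\|H_a(w,t)\|\le\delta$. By descent,
$$f(w)+\tfrac t2\|w-a\|^2\le t\big(1+\tfrac12\|w^i-a\|^2\big).$$
Hence $w$ lies in a ball that does not depend on $a\in U$, $t$ or $\delta$, and $f(w)=O(t)$.

(b) We use the argument of [1]. Let Proposition 2.1 (e) hold on the closed ball of radius $2\epsilon$ around a zero $\bar x$. The Armijo rule gives, for a fixed $c_1>0$,
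$$f(w^i)-f(w^{i+1})\ge c_1\|\nabla f(w^i)\|\,\|w^{i+1}-w^i\|.$$
If $w^i$ lies in the ball and $f(w^i)>0$, concavity of $s\mapsto s^{1-\eta}$ yields
$$f(w^i)^{1-\eta}-f(w^{i+1})^{1-\eta}\ge(1-\eta)cc_1\|w^{i+1}-w^i\|.$$
Suppose that $\|w^0-\bar x\|\le\epsilon$ and $f(w^0)^{1-\eta}\le(1-\eta)cc_1\epsilon$. Summation and induction show that all iterates stay in the ball. Their cluster points are stationary, and hence zeros of $f$ by Proposition 2.1 (e). □

The following theorem shows that superlinear convergence can be obtained without either of the two regularity hypotheses of [16].

**Theorem 5.2** *Let Assumption 1.1 hold with continuously differentiable $\theta_\nu$. Apply Algorithm 4.2 with $G=\nabla V_{\alpha\beta}$, $\varphi=V_{\alpha\beta}$, a set $A$ that is dense in a closed ball $U$, and the procedure from Lemma 5.1 (a). Let $\{w^i\}$ be any of the following:*

*(a) the steepest descent sequence for $V_{\alpha\beta}$, started sufficiently close to some normalized Nash equilibrium;*

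*(b) a dense sequence in a ball that contains a normalized Nash equilibrium;*

*(c) any bounded sequence that has a normalized Nash equilibrium as a cluster point.*

*Then only finitely many $w^i$ are used, and the algorithm converges with a Q-order greater than one to a normalized Nash equilibrium. After a finite initial phase, it takes one Newton step per iteration.*

**Proof.** By [17] and Lemma 2.2, the function $V_{\alpha\beta}$ is nonnegative, $C^1$ and subanalytic. In each case $\{w^i\}$ is bounded and $\inf_iV_{\alpha\beta}(w^i)=0$. This follows from Lemma 5.1 (b) in case (a), and from continuity in the other two cases. Now apply Lemma 5.1 (a), Theorem 4.4 and (1). □

It is observed at the end of [16] that the Nikaido-Isoda approach remains meaningful for continuous utility functions. In that case $y_\gamma$ need not be Lipschitz, but superlinear convergence is still possible.

**Theorem 5.3** *Let Assumption 1.1 hold, and let $X$ be contained in a known closed ball $B$. Apply Algorithm 4.2 with $G(x)=x-y_\gamma(x)$, $\varphi=\|G\|$, rule (J2), and a set $A$ that is dense in $U:=B$. Let $W(a,t,\delta)$ be the first point $w$ of a fixed dense sequence in $B$ with $\|H_a(w,t)\|\le\delta$.*

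*Then the algorithm converges with a Q-order greater than one to a normalized Nash equilibrium. It uses only values of $y_\gamma$, and $n+1$ of them per iteration after a finite initial phase.*

**Proof.** The equation $H_a(x,t)=0$ is equivalent to
$$x=\frac{y_\gamma(x)+ta}{1+t}.$$
The right-hand side maps $B$ continuously into itself, so Brouwer's theorem gives a solution in $B$. By continuity, the search for $w$ is finite. Moreover, $\varphi(w)\le\delta+t\operatorname{diam}B$. Thus Assumption 4.1 holds, and the claim follows from Lemma 2.2, Theorem 4.4 and (1). □

The same proof applies to any continuous subanalytic mapping of $\mathbb R^n$ into a known ball. We record two further consequences. The first covers equilibria that are not normalized, and games that are not jointly convex.

**Corollary 5.4** *(a) Let player $\nu$ minimize $\theta_\nu$ subject to constraints $g^\nu(x)\le0$, where all $\theta_\nu$ and $g^\nu$ are $C^2$ and subanalytic. Every solution $(\bar x,\bar\lambda)$ of the concatenated KKT systems has a neighbourhood from which Algorithm 4.2, applied to the Fischer-Burmeister merit function as in Theorem 5.2 (a), converges with a Q-order greater than one to a solution of these systems.*

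*(b) Let $f$ be $C^1$ and subanalytic with bounded level sets. Then Algorithm 4.2, with $G=\nabla f$, $\varphi=\|\nabla f\|$, $A$ dense in a closed ball $U$, and $W$ computed by steepest descent, converges with a Q-order greater than one to a stationary point of $f$.*

**Proof.** (a) The merit function is the sum of the squared norms of the partial gradients of the players' Lagrangians and the terms $\phi(\lambda^\nu_i,-g_i^\nu(x))^2$, where $\phi(s,s')=\sqrt{s^2+s'^2}-s-s'$. It is $C^1$ and vanishes exactly at the KKT points [11]. It is subanalytic by Proposition 2.1 (a). Apply Lemma 5.1 and Theorem 4.4.

(b) Apply steepest descent to $f+\frac t2\|\cdot-a\|^2$, starting at $a$, until the gradient has norm at most $\delta$. The result $w$ satisfies $f(w)\le\max_Uf$ and $\|\nabla f(w)\|\le\delta+t\|w-a\|$. Hence Assumption 4.1 holds, and Theorem 4.4 applies. □

## 6 Lower Bounds

The order in Theorem 5.2 depends on the game, and the theorem needs subanalytic data. We now show that both restrictions are unavoidable.

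Given $\Phi:\mathbb R^\ell\to\mathbb R^\ell$, consider the two-player game
$$\theta_1(x)=(x^1)^T\Phi(x^2),\qquad\theta_2(x)=(x^1)^Tx^2,\qquad X=\mathbb R^{2\ell}. \tag{9}$$
Each utility function is linear in the player's own variable. The equilibria are the points with $x^1=0$ and $\Phi(x^2)=0$, and
$$y_\gamma(x)=x-\frac1\gamma\big(\Phi(x^2),x^1\big),\qquad V_\gamma(x)=\frac1{2\gamma}\big(\|\Phi(x^2)\|^2+\|x^1\|^2\big).$$

A *call of order $s$* at $x$ returns the values and the derivatives up to order $s$ of $\theta_\nu$, $y_\gamma$ and $V_\gamma$ at $x$. For the game (9), the answer is determined by $x$ and the $s$-jet of $\Phi$ at $x^2$.

A *deterministic method* is a sequence of Borel rules. From the answers to the first $k$ calls, these rules produce an approximation $\hat x^k$ and the point of the next call. Memory and arithmetic are not restricted.

The first proof uses polynomials that vanish at all earlier query points, a device known from lower bounds for root finding [4]. We combine it with a mapping that hides one of its two defining equations outside a thin horn.

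**Theorem 6.1** *Let $s\ge2$ be an integer and let $\rho>1$. For every deterministic method with calls of order $s$, there is a game (9) on $\mathbb R^4$ with subanalytic $C^s$ utility functions and a unique equilibrium $x^*$, lying in the unit ball, such that*
$$\|\hat x^k-x^*\|\ge2^{-C\rho^k}\qquad\text{for some $C$ and all }k.$$

**Proof.** We may insert a call at each approximation and replace $\rho$ by $\sqrt\rho$. It therefore suffices to prove the bound for the query points. Put
$$d:=s+1,\qquad b:=\frac{1-1/\rho}{2d},\qquad b':=1+\frac d{\rho-1}.$$
Choose positive integers $T$ and $K$ with
$$\rho^{-T}\le b/2,\qquad Kb/2>b'(1+d)^T. \tag{10}$$

*Step 1: a random game.* Let $Q:=[-1,1]^2$. Let $v$ and $w$ be independent copies of the random series
$$\sum_{i,j\ge0}\zeta_{ij}\,2^{-i-j}p_1^ip_2^j$$
with independent standard normal coefficients. Almost surely, both are analytic near $Q$.

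Let $\Omega$ be the event that the mapping $p\mapsto p-(v(p),w(p))$ and its Jacobian have norm at most $1/4$ on $Q$. This event has positive probability: the tails of the series are small in $C^1(Q)$ with high probability, and they are independent of the finitely many remaining coefficients. On $\Omega$, the functions $v,w$ are bounded by 2 and are 2-Lipschitz on $Q$. By the contraction principle, they have exactly one common zero $p^*\in Q$, and $\|p^*\|\le1/4$.

Define
$$F:=\big(w,\ \max\{0,v^{2K}-w^2\}^{s+1}\big),\qquad\Phi:=F\circ\kappa,$$
where $\kappa$ applies $\tau\mapsto\tau/\sqrt{1+\tau^2}$ to each coordinate. Then $\Phi$ is $C^s$ and subanalytic. On $\Omega$, the game has the unique equilibrium $x^*=(0,\kappa^{-1}(p^*))$, and $\|x^*\|\le1$.

Let $p^k$ be the image under $\kappa$ of the second block of the $k$th query point. Call $k$ *visible* if $|w(p^k)|\le|v(p^k)|^K$. If $k$ is not visible, then $F=(w,0)$ near $p^k$.

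*Step 2: the method cannot be lucky.* We claim that, almost surely, all $v(p^k)$ and $w(p^k)$ are nonzero and there is a $c\in(0,1)$ such that, for all $k\ge1$,
$$|w(p^k)|\ge c^k\prod_{j<k}\|p^k-p^j\|^d,\qquad|v(p^k)|\ge c^k\prod_{j<k,\ j\text{ visible}}\|p^k-p^j\|^d. \tag{11}$$

We use a standard fact about Gaussian measures; see [24, Chapter 6]. Suppose that linear functionals $\langle\zeta,h\rangle$ with $h\in\ell^2$ are observed, where each $h$ may depend on the earlier observations. Conditionally on these observations, the next functional is normally distributed. Its standard deviation is the distance of its vector $h$ from the span of the earlier vectors.

First condition on $v$. Then $p^k$ is determined by the $s$-jets of $w$ at $p^1,\dots,p^{k-1}$. Suppose that $p^k$ differs from these points, and consider the polynomial
$$P(p):=\prod_{j<k}\Big\langle\frac{p^k-p^j}{\|p^k-p^j\|},\ p-p^j\Big\rangle^d .$$
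Its $s$-jets at the earlier points vanish, and $P(p^k)$ is the first product in (11).

The norm $\sum2^{i+j}|P_{ij}|$ on the coefficients of polynomials is submultiplicative, and each linear factor of $P$ has norm at most 5. So the vector $(2^{i+j}P_{ij})$ has $\ell^2$-norm at most $5^{dk}$, and it is orthogonal to all earlier vectors $h$. The conditional standard deviation of $w(p^k)$ is therefore at least $5^{-dk}P(p^k)>0$.

Hence $w(p^k)\ne0$ almost surely, and the first inequality in (11) with $c=5^{-d}/4$ fails with probability at most $4^{-k}$. If $p^k$ repeats an earlier point, that inequality is trivial and $w(p^k)$ is an earlier value.

Next condition on $w$, and fix $S\subseteq\{1,\dots,k-1\}$. Simulate the method, answering the calls $j\in S$ from the jet of $F$ and all other calls from the jet of $(w,0)$. In this simulation, the $k$th query depends on $v$ only through its jets at the queries in $S$. The preceding argument therefore applies to $v$, with the product taken over $S$.

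The true run coincides with one of these $2^{k-1}$ simulations, namely the one in which $S$ is its set of visible indices. So $v(p^k)\ne0$ almost surely, and the second inequality in (11) fails with probability at most $2^{-k}$.

By the Borel-Cantelli lemma, (11) holds almost surely for all large $k$. After decreasing $c$, it holds for all $k$. We fix a pair $(v,w)$ in $\Omega$ for which the claim is true.

*Step 3: a bound on the accuracy.* Put
$$\lambda_k:=\log\frac4{|v(p^k)|}\ge1,\qquad\omega_k:=\log\frac4{|w(p^k)|}\ge1,\qquad\delta_{kj}:=\log\frac1{\|p^k-p^j\|}.$$
By (11), there is a constant $C_0\ge1$ with
$$\lambda_k\le C_0k+d\sum_{j<k,\ j\text{ visible}}\delta_{kj},\qquad\omega_k\le C_0k+d\sum_{j<k}\delta_{kj}. \tag{12}$$
Since $v$ and $w$ are 2-Lipschitz,
$$\lambda_k\ge\lambda_j+1\ \Rightarrow\ \delta_{kj}\le\lambda_j,\qquad\qquad\omega_k\ge\omega_j+1\ \Rightarrow\ \delta_{kj}\le\omega_j. \tag{13}$$
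Define
$$L_k:=C_0k+d\sum_{j<k,\ j\text{ visible}}\lambda_j.$$
Then $\lambda_k\le L_k$ for all $k$, by induction. Indeed, if $\lambda_k<\lambda_j+1$ for some $j<k$, then $\lambda_k<L_j+1\le L_k$. Otherwise the bound follows from (12) and (13).

*Step 4: $L_k=O(\rho^k)$.* Suppose that $L_k\rho^{-k}$ is unbounded. Then there are arbitrarily large $k$ such that, with $L:=L_{k+1}$,
$$L_j\le\rho^{\,j-k-1}L\qquad\text{for all }j\le k+1.$$
In particular, $L_{k+1}-L_k\ge2dbL$. If $k$, and hence $L$, is large, this forces $k$ to be visible with $\lambda_k\ge bL$. By visibility,
$$\omega_k\ge K(\lambda_k-2)\ge KbL/2. \tag{14}$$

For $j\le k-T$, we have $\lambda_j\le L_j\le bL/2$. So at most $T$ of the numbers $\lambda_1,\dots,\lambda_k$ exceed $bL/2$. For large $L$, there is consequently an interval $(\chi,\chi+1)\subseteq[bL/2,bL]$ that contains none of them. The set
$$I:=\{i\le k\mid\lambda_i\ge\chi+1\}$$
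contains $k$ and has at most $T$ elements.

Let $i\in I$. By (13), we have $\delta_{ij}\le\lambda_j$ for all $j<i$ outside $I$. Moreover, $\sum_{j\le k}\lambda_j\le L/(\rho-1)$ and $C_0i\le L$. We conclude that
$$\omega_i\le b'L+d\sum_{j\in I,\ j<i}\omega_j .$$
Indeed, this is immediate if $\omega_i<\omega_j+1$ for some earlier $j\in I$, and it follows from (12) and (13) otherwise. Induction over the elements of $I$ gives $\omega_k\le b'(1+d)^TL$. This contradicts (10) and (14).

Thus $\lambda_k=O(\rho^k)$. Since $\|p^k-p^*\|\ge|v(p^k)|/2\ge2^{-\lambda_k}$ and $\kappa$ is 1-Lipschitz, the theorem follows. □

Theorem 5.2 (b) applies to all these games. So one method attains an order greater than one on each of them, but no method attains a common order greater than one on all of them. For $C^\infty$ data, not even a sublinear rate can be guaranteed.

**Theorem 6.2** *Let $\varepsilon_k\downarrow0$. For every deterministic method, even with calls that return the derivatives of all orders, there is a game (9) on $\mathbb R^2$ with $C^\infty$ utility functions and a unique equilibrium $x^*\in\{0\}\times[0,1]$ such that $\|\hat x^k-x^*\|>\varepsilon_k$ for infinitely many $k$.*

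**Proof.** Set $l_0:=1$. Recursively choose integers $k_0<k_1<\cdots$ with $\varepsilon_{k_j}<l_j/6$, and put
$$l_{j+1}:=\frac{l_j}{9(k_j+1)},\qquad h_j:=l_{j+1}^{\,j}.$$
Let $\chi:\mathbb R\to[0,1]$ be a $C^\infty$ function with support in $[-1,1]$ that equals one on $[-1/2,1/2]$.

We construct nested closed intervals $I_j$ of length $l_j$ and smooth functions $\Phi_j\ge h_j$ with $\Phi_j=h_j$ on $I_j$. We begin with $I_0=[0,1]$ and $\Phi_0\equiv1$.

Run the method on $\Phi_j$ for $k_j$ calls. One of the two outer thirds of $I_j$ has distance at least $l_j/6$ from the second component of $\hat x^{k_j}$. This third contains an open interval of length $3l_{j+1}$ that avoids the second components of all $k_j$ query points. Let $c_j$ be its midpoint, and set
$$I_{j+1}:=\big[c_j-\tfrac12l_{j+1},\,c_j+\tfrac12l_{j+1}\big],\qquad\Phi_{j+1}:=\Phi_j-(h_j-h_{j+1})\,\chi\Big(\frac{\cdot-c_j}{l_{j+1}}\Big).$$

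The $s$th derivative of the $j$th correction is $O(l_{j+1}^{\,j-s})$. Hence the $\Phi_j$ converge to a $C^\infty$ function $\Phi$. Outside $I_j$, we have $\Phi=\Phi_j>0$, while $\Phi$ vanishes at the single point of $\bigcap_jI_j$. So the game has a unique equilibrium $x^*$.

Finally, $\Phi$ agrees with $\Phi_j$ near the first $k_j$ queries. The method therefore produces the same $\hat x^{k_j}$ for both functions, and $\|\hat x^{k_j}-x^*\|\ge l_j/6>\varepsilon_{k_j}$. □

## 7 Final Remarks and Discussion

For games with subanalytic data, constraint qualifications, nonsingularity conditions and error bounds are not prerequisites for superlinear convergence. Some hypothesis is still needed for the plain Newton method. For one player with $\theta(x)=x^4$ and $X=\mathbb R$, we have
$$V_{\alpha\beta}(x)=8(\alpha^{-1}-\beta^{-1})x^6+O(x^8),$$
and Newton's method converges only linearly, with factor $4/5$.

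Our results also bear on the comparison in [16] between the Nikaido-Isoda approach and methods based on KKT systems. The former yields fast convergence in $x$ alone even at equilibria that have no multipliers. In addition, its merit function is continuously differentiable. This provides a regularization path by minimization, even near equilibria that disappear when the game is perturbed.

The convergence results are asymptotic and assume exact evaluations. We give no bound on the length of the initial phase, the memory $r$ may be large, and the order may be very close to one. We have not tested the method numerically and do not claim that it is competitive in its present form. It remains open how the best possible order depends on the singularity, and whether Theorem 6.1 also holds for analytic utility functions.
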